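# How Many Samples Does Exact Neural Collapse Need? Sharp Limits for the Extended Unconstrained Features Model with Noisy Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural collapse (NC) is usually explained through models in which the features are free optimization variables. Tirer and Bruna extended such a model with a ReLU layer. They suggested that its collapsed solution survives when the first-level features are instead a fixed, noisy copy of an orthogonal frame. In this paper, we determine how far exact collapse survives, for $K$ classes, $n$ samples per class, Gaussian noise in dimension $d$, and vanishing weight decay.

First, we prove a lower bound on the sample size. At fixed signal and noise levels, if $n/\sqrt d\to\tau$, then the global minimizers collapse to orthogonal class means with probability tending to $\Phi(\tau/2)^{K(K-1)/2}$. Thus, too large a dimension prevents exact collapse. Then, we show that the bound is tight: for $\sqrt d\ll n\le(1-\epsilon)d/(2\log d)$, with high probability every global minimizer collapses exactly, at every width above $K$. The constant $2$ is sharp. Finally, we give both transitions at every signal-to-noise ratio in the range $1\ll n\ll d$, and find how much correlation between the classes the collapse tolerates.

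## 1 Introduction

When a classifier is trained well past zero training error, its last features often take a simple form (Papyan et al., 2020). The features of each class concentrate at one point (NC1), these points form a symmetric frame (NC2), and the last weights align with that frame (NC3). Most explanations of this neural collapse use the unconstrained features model (UFM) of Mixon et al. (2020), which optimizes the features directly and so contains no data.

Tirer and Bruna (2022) took two steps beyond the UFM. They inserted a weight layer and a ReLU, and showed, under a nuclear norm assumption, that the deepest features collapse to an orthogonal frame (their Theorem 4.2). Separately, they fixed the features of the plain UFM to be an orthogonal frame plus noise, and showed that as $n\to\infty$ the noise only shrinks the classifier (their Theorem 5.1). They expected similar behavior in the extended models, and proposed the ReLU model with fixed features for studying limited training data.

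We combine the two steps and ask when the conclusion of the first theorem holds on the noisy features of the second. If $d\ge Kn$, collapsed networks that fit the labels almost surely exist, so the question is whether weight decay selects them. One might expect it to do so once $d$ is large enough, since the noise vectors then become nearly orthogonal. This turns out to be false.

Our contributions are the following.

- We prove that exact orthogonal collapse with high probability requires $n\gg\sqrt d$, and we compute its limiting probability throughout the transition.
- We prove a matching positive result, which identifies all global minimizers and needs no assumption on them.
- We show that collapse is lost again at $n\sim d/(2\log d)$, where the within-class variability becomes nonzero.
- We extend both transitions to arbitrary signal strength, and the first to slightly correlated classes.

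## 2 Background and Related Work

Fix $K\ge2$, and let $N=Kn$ and $Y=I_K\otimes 1_n^\top$. The first-level features are

$$H_1=\sqrt\rho\,[\mu_1,\dots,\mu_K]\otimes 1_n^\top+E\in\mathbb R^{d\times N},\tag{1}$$

where $\rho\ge0$ and $E$ has i.i.d. $\mathcal N(0,\sigma_e^2)$ entries with $\sigma_e>0$. The $\mu_k$ are unit vectors, orthogonal except in Section 4. With $H_1$ fixed, the nonlinear extended UFM is

$$\min_{W_2,W_1}\ \frac1{2N}\|W_2\sigma(W_1H_1)-Y\|_F^2+\frac\lambda2\big(\|W_2\|_F^2+\|W_1\|_F^2\big).\tag{2}$$

Here $\sigma$ is the ReLU, $W_1\in\mathbb R^{d_2\times d}$ and $W_2\in\mathbb R^{K\times d_2}$. The width $d_2>K$ is arbitrary and may depend on $d$. Unequal penalties on the two layers reduce to (2) by rescaling. We study the limit $\lambda\to0$, namely

$$\min_{W_2,W_1}\ \tfrac12\big(\|W_2\|_F^2+\|W_1\|_F^2\big)\quad\text{s.t.}\quad W_2\sigma(W_1H_1)=Y.\tag{3}$$

For $N\le d$, this problem is almost surely feasible. Comparison with one of its solutions shows that minimizers of (2) have no larger norm and have residual $O(\sqrt\lambda)$. Hence all their accumulation points solve (3).

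**Definition 2.1 (Collapse).** A pair $(W_2,W_1)$ is *collapsed* if $\sigma(W_1H_1)=\overline H_2\otimes1_n^\top$ for some $\overline H_2\in\mathbb R^{d_2\times K}$.

**Definition 2.2 (Orthogonal collapse).** A collapsed pair is *orthogonally collapsed* if $\overline H_2^\top\overline H_2$ is diagonal.

The natural candidate has one neuron per class. Writing $h_{k,i}$ for the columns of $H_1$, its $k$-th neuron is

$$w^k=\arg\min\big\{\|w\|_2:\ h_{k,i}^\top w=1\text{ and }h_{l,i}^\top w\le0\text{ for all }i\text{ and all }l\ne k\big\}.\tag{4}$$

With free features, Súkeník et al. (2023) removed the nuclear norm assumption for $K=2$, and Súkeník et al. (2024) showed that collapse can be suboptimal in deeper multiclass models.

With fixed data, the closest work is that of Hong and Ling (2024), who also consider two-layer ReLU networks on Gaussian mixtures. They penalize the hidden features in place of $W_1$. Collapse then amounts to *feasibility* of (4), and holds almost surely when $d\ge Kn$. They leave weight decay open. Both of our transitions occur inside this feasible region.

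Under weight decay, Ergen and Pilanci (2021) found closed-form optimal networks by convex duality, for whitened or rank-one data or with batch normalization. Jacot et al. (2024) proved approximate collapse for wide networks that end in linear layers. Without weight decay, Min et al. (2025) proved a directional form of collapse for gradient flow on orthogonally separable data. None of these results identifies the minimizers of (3) on the data (1).

We use two established methods. The first is certifying a ReLU network by a dual solution (Ergen and Pilanci, 2021; Wang et al., 2022). The second is leave-one-out analysis of Lagrange multipliers. Hsu et al. (2021) and Ardeshir et al. (2021) used it to determine when all samples of a linear classifier are support vectors. Our upper transition comes from a Gaussian maximum, as does the threshold $d=2n\log n$ in the latter paper.

## 3 NC for the Extended UFM with Fixed Noisy Features

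In this section, we compute the limiting probability of the event

$$\mathcal O=\{\text{every global minimizer of (3) is orthogonally collapsed}\}.$$

### 3.1 The General Case

Let $\rho$ and $\sigma_e$ depend on $d$, and define

$$s=\frac{n\rho}{d\sigma_e^2},\qquad \tau=\frac{n(1+s)}{\sqrt{d(1+2s)}},\qquad \kappa=\frac{2(1+s)\,n\log n}{(1+2s)^2\,d}.$$

Let $Z$ be standard normal with distribution function $\Phi$. Put $b(s)=\Phi(t_s)$, where $t_s$ is the unique root of $t=s\,\mathbb E(Z-t)_+$. Then $b(0)=1/2$, and we set $b(\infty)=1$.

**Theorem 3.1.** *Let $n\to\infty$ and $n/d\to0$. Suppose that $(s,\tau,\kappa)\to(s_*,\tau_*,\kappa_*)\in[0,\infty]^3$, and let $b=b(s_*)$.*

*(i) If $\kappa_*<1$, then*
$$\mathbb P(\mathcal O)\longrightarrow\Phi(b\,\tau_*)^{K(K-1)/2}.$$
*The probability that at least one global minimizer is orthogonally collapsed has the same limit.*

*(ii) If $\kappa_*>1$, then with probability tending to one no global minimizer is collapsed.*

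*Moreover, in an orthogonally collapsed minimizer every row of $W_1$ is a non-negative multiple of some $w^k$, and*

$$\overline H_2^\top\overline H_2=\Lambda^{-1},\qquad W_2^\top=\overline H_2\Lambda,\qquad\Lambda=\operatorname{diag}\big(\|w^1\|_2,\dots,\|w^K\|_2\big).\tag{5}$$

*The ratios $\|w^k\|_2/\|w^l\|_2$ tend to one in probability.*

*Proof.* See Appendix A. We give two ways of improving the candidate (4) with one additional neuron. A dual certificate then shows that, away from the boundary cases, no network improves on it unless one of these two does. ∎

Each transition has a simple cause. Let $\theta$ be the cosine between the empirical means of two classes. A neuron shared by the two classes saves about $2\theta$ in normalized squared norm. A neuron that serves only one class has a different advantage: its pre-activations on the other class may lie anywhere below zero, so it need not cancel all of their noise. This saves about $bn/d$ for each of the two neurons. Sharing therefore pays when $\theta>bn/d$. The $K(K-1)/2$ cosines are asymptotically independent Gaussians, which gives (i).

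For (ii), suppose that $w^k$, refitted without one of its own samples, assigns that sample a value below $-1$ by a fixed margin. It is then cheaper to split the neuron into a part that ignores the sample and a part that overshoots it. Such samples appear when $\kappa$ crosses one.

**Remark on the nonlinearity.** Without the ReLU, the minimizers of (3) are balanced factorizations of $YH_1^\dagger$. They satisfy $\overline H_2^\top\overline H_2=(Y(H_1^\top H_1)^{-1}Y^\top)^{-1/2}$, which is almost surely not diagonal. Exact orthogonality on noisy features is thus an effect of the ReLU.

**Remark on strong signals.** If $\rho=d\sigma_e^2$, so that signal and noise have equal energy, then $\kappa\to0$, $b=1$ and $\tau\sim\sqrt{n^3/(2d)}$. The required sample size drops to $n\gg d^{1/3}$.

### 3.2 The Case of Fixed Signal and Noise Levels

We now keep $\rho$ and $\sigma_e$ fixed, as in Theorem 5.1 of Tirer and Bruna, and let the dimension grow.

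**Corollary 3.2.** *Fix $\rho\ge0$ and $\sigma_e>0$, and let $n\to\infty$ with $\limsup Kn/d<1$.*

*(i) If $\limsup 2n\log d/d<1$ and $n/\sqrt d\to\tau_*\in[0,\infty]$, then $\mathbb P(\mathcal O)\to\Phi(\tau_*/2)^{K(K-1)/2}$.*

*(ii) If $\liminf 2n\log d/d>1$, then with probability tending to one no global minimizer is orthogonally collapsed.*

*Proof.* See Appendix B. Only the case where $n$ is proportional to $d$ needs a further argument. ∎

The probability of collapse is therefore not monotone in the sample size.

| Samples per class | Limit of $\mathbb P(\mathcal O)$ |
|---|---|
| $1\ll n\ll\sqrt d$ | $2^{-K(K-1)/2}$ |
| $n\sim\tau_*\sqrt d$ | $\Phi(\tau_*/2)^{K(K-1)/2}$ |
| $\sqrt d\ll n\le(1-\epsilon)\,d/(2\log d)$ | $1$ |
| $(1+\epsilon)\,d/(2\log d)\le n\le(1-\epsilon)\,d/K$ | $0$ |

For ten classes, the first entry is $2^{-45}$. In the third regime, the first-level features are dominated by noise while the second-level features collapse exactly, and the $K$ convex programs (4) solve the non-convex problem (3). This includes $\rho=0$, so collapse under weight decay does not by itself imply generalization.

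## 4 Toward Correlated Classes

The next theorem shows how far the orthogonality of the $\mu_k$ can be relaxed.

**Theorem 4.1.** *In the setting of Theorem 3.1(i), replace orthogonality by*
$$\frac{s}{1+s}\cdot\frac dn\,\mu_k^\top\mu_l\longrightarrow\beta_{kl}\in\mathbb R\setminus\{b\}\qquad(k<l).$$
*Then $\mathbb P(\mathcal O)\to\prod_{k<l}\Phi\big((b-\beta_{kl})\tau_*\big)$.*

*Proof.* See Appendix A, where the two theorems are proved together. ∎

For example, suppose that $s_*=\tau_*=\infty$. Exact collapse then survives cosines of $(1-\epsilon)n/d$ between all the class means. A single cosine of $(1+\epsilon)n/d$ destroys it.

## 5 Conclusion

We determined when the orthogonal collapse of the nonlinear extended UFM persists on fixed noisy features. At fixed signal and noise levels it needs $n\gg\sqrt d$, and it then holds up to $n\sim d/(2\log d)$. Below this window, weight decay favors neurons shared between classes. Above it, weight decay favors splitting neurons at atypical samples.

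Our results concern Gaussian noise, fixed $K$ and vanishing weight decay. The negative statements rule out exact collapse and do not estimate the size of the deviation. We have not treated the boundary $\kappa_*=1$, strong signals with $n$ proportional to $d$, or the range $d/K\le n\le d$. For $n>d$, almost surely no class lies in an affine hyperplane, so no feasible pair is collapsed. Whether gradient descent reaches the minimizers found here remains open.

## A Proof of Theorems 3.1 and 4.1

In Theorem 3.1 we set $\beta_{kl}=0$. Constants may depend on $K$, and "w.h.p." means with probability tending to one.

### A.1 Reduction to pre-activations

Scaling $H_1$ only rescales the minimizers. We therefore replace it by $X=H_1/\sqrt{d\sigma_e^2}$, whose columns are
$$x_i=\sqrt{s/n}\,\mu_k+\xi_i\quad(i\in C_k),\qquad\xi_i\sim\mathcal N(0,I_d/d).$$
Here $C_k$ is the index set of class $k$. Let $\chi_k\in\mathbb R^N$ be its indicator, and let $\chi_S=\sum_{k\in S}\chi_k$. Put
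$$G=X^\top X,\qquad\delta=\sqrt{n/d},\qquad\omega=(1+s)^{-1/2},\qquad B(u,v)=\frac{u^\top G^{-1}v}{n\omega^2},\qquad A_{kl}=B(\chi_k,\chi_l).$$

Let neuron $j$ have incoming weights $w_j$, outgoing weights $a_j$ and pre-activations $z_j=X^\top w_j$. Then
$$\tfrac12\big(\|a_j\|_2^2+\|w_j\|_2^2\big)\ge\sqrt n\,\omega\,\|a_j\|_2\,B(z_j,z_j)^{1/2}.$$
Equality holds exactly when $w_j$ lies in the range of $X$ and $\|a_j\|_2=\|w_j\|_2$. Both can be arranged without changing the output. So (3) is equivalent to minimizing the *cost*

$$\sum_j\|a_j\|_2\,B(z_j,z_j)^{1/2}\quad\text{s.t.}\quad\sum_ja_j\sigma(z_j)^\top=Y.\tag{6}$$

For a nonempty set $S$ of classes, let $q_S=\min\{B(z,z):\sigma(z)=\chi_S\}$, with unique minimizer $z^S$. For $S=\{k\}$, write $q_k$ and $z^k=X^\top w^k=\chi_k-\nu^k$, where $\nu^k\ge0$ vanishes on $C_k$. The optimality conditions are

$$B(z^k,\nu^k)=0,\qquad B(z^k,y)\le0\ \text{ for all }y\ge0\text{ that vanish on }C_k.\tag{7}$$

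For $i\in C_k$, let $\alpha_i=(G^{-1}z^k)_i$. This is the multiplier of sample $i$ in (4).

The *candidate* network has the $K$ neurons $(a,z)=(e_k,z^k)$, and its cost is $Q:=\sum_k\sqrt{q_k}$.

**Lemma A.1.** *An orthogonally collapsed feasible pair has cost at least $Q$. If it is a minimizer, it has the form stated in Theorem 3.1.*

*Proof.* Non-negative orthogonal vectors have disjoint supports. Hence $\sigma(z_j)=t_j\chi_{k(j)}$ with $t_j\ge0$, and $B(z_j,z_j)\ge t_j^2q_{k(j)}$. The constraint reads $\sum_{j:k(j)=k}t_ja_j=e_k$, so the triangle inequality gives the bound.

A minimizer must attain this bound. This forces $w_j=t_jw^k$ and $a_j=t_j\|w^k\|_2e_k$, where $k=k(j)$. Thus $W_2^\top=\overline H_2\Lambda$, and $W_2\overline H_2=I_K$ gives the rest of (5). ∎

### A.2 Two ways to improve the candidate

**Lemma A.2.** *A feasible network with $K+1$ neurons and cost below $Q$ exists if either*

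*(a) $q_{\{k,l\}}<q_k+q_l$ for some $k\ne l$, or*

*(b) $\alpha_i>2(G^{-1})_{ii}$ for some $i$.*

*Proof.* (a) Let $a=(\sqrt{q_k}\,e_k+\sqrt{q_l}\,e_l)/\sqrt{q_k+q_l}$. Replace neurons $k$ and $l$ by
$$(e_k-ta,\,z^k),\qquad(e_l-ta,\,z^l),\qquad(ta,\,z^{\{k,l\}}).$$
The output is unchanged. The right derivative of the cost at $t=0$ is $\sqrt{q_{\{k,l\}}}-\sqrt{q_k+q_l}<0$.

(b) Let $i\in C_k$ and $\Gamma=(G^{-1})_{ii}$. Define
$$\varphi(t)=(z^k+te_i)^\top G^{-1}(z^k+te_i)=\varphi(0)+2\alpha_it+\Gamma t^2,\qquad t_0=-\alpha_i/\Gamma<-2.$$
For $0<x<1$, replace neuron $k$ by
$$\big(xe_k,\ z^k+t_0e_i\big),\qquad\Big((1-x)e_k,\ z^k+\tfrac x{1-x}e_i\Big).$$
The first neuron is inactive on sample $i$, so the output is unchanged. Up to the factor $\sqrt n\,\omega$, the two neurons cost
$$x\sqrt{\varphi(t_0)}+(1-x)\sqrt{\varphi\big(\tfrac x{1-x}\big)}\le\Big(\varphi(0)+x\big(2\alpha_i-\alpha_i^2/\Gamma\big)+O(x^2)\Big)^{1/2},$$
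by concavity of the square root. For small $x$, this is less than $\sqrt{\varphi(0)}$. ∎

### A.3 The Gram matrix

For $u,v\in\mathbb R^N$, let $\langle u,v\rangle_l=\frac1n\sum_{i\in C_l}u_iv_i$ and $\langle u,v\rangle=\sum_l\langle u,v\rangle_l$. Let $\bar u_l$ and $V_l(u)$ be the mean and variance of the entries of $u$ on $C_l$. Define
$$B_l(u,v)=(1+s)\langle u,v\rangle_l-s\,\bar u_l\bar v_l,\qquad B_0=\sum_{l=1}^KB_l,\qquad\Delta=B-B_0.$$
Then
$$B_l(u,u)=\bar u_l^2+\omega^{-2}V_l(u)\ge\langle u,u\rangle_l.$$
A vector norm without a subscript means $\|u\|=B_0(u,u)^{1/2}$. If $v,y\ge0$ have disjoint supports, their covariance on $C_l$ is $-\bar v_l\bar y_l$. Therefore

$$B_l(v,y)\le0,\qquad\bar v_l\,\bar y_l\le\sqrt{V_l(v)V_l(y)}.\tag{8}$$

Call a sequence of data sets *regular* if there are $g_1,\dots,g_K\in\mathbb R^N$, each with mean zero on every class, such that the following hold.

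- **(R1)** $|\Delta(u,v)|\le C\delta\|u\|\|v\|$ for all $u,v$.
- **(R2)** $\Delta(\chi_k,v)=-(\delta/\omega)\langle g_k,v\rangle+o(\delta)\|v\|$, uniformly in $v$.
- **(R3)** On each class, the empirical law of $(g_{1,i},\dots,g_{K,i})$ converges to $\mathcal N(0,I_K)$, weakly and in second moments.

Taking $v=\chi_l$ in (R2) gives $A_{kl}=1_{k=l}+o(\delta)$.

**Lemma A.3.** *(R1) holds w.h.p., and (R2) and (R3) hold in probability. Moreover, for $k<l$,*

$$A_{kl}/\delta^2=-\beta_{kl}-Z_{kl}/\tau+o_{\mathbb P}(1),\tag{9}$$

*where the $Z_{kl}$ converge jointly in law to independent standard normals.*

*Proof.* Let $P$ be the orthogonal projection onto the span of the $\chi_k$, and let $T=P+\omega^{-1}P^\perp$. Then
$$B_0(u,v)=\langle Tu,Tv\rangle,\qquad B(u,v)=\langle Tu,(I+F)^{-1}Tv\rangle,\qquad F:=\omega^2TGT-I.$$
Let $\Xi=[\xi_1,\dots,\xi_N]$, and put
$$\zeta_k=\Xi\chi_k/\sqrt n,\qquad m_k=\omega(\sqrt s\,\mu_k+\zeta_k),\qquad g_k=\sqrt d\,P^\perp\Xi^\top m_k,\qquad\theta_{kl}=m_k^\top m_l-1_{k=l}.$$
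Since $\omega XT=\sum_km_k\chi_k^\top/\sqrt n+\Xi P^\perp$, we have
$$F=\frac1n\sum_{k,l}\theta_{kl}\chi_k\chi_l^\top+\frac\delta n\sum_k\big(g_k\chi_k^\top+\chi_kg_k^\top\big)+P^\perp(\Xi^\top\Xi-I)P^\perp.$$

The $\zeta_k$ are i.i.d. $\mathcal N(0,I_d/d)$, so $\theta_{kl}=O(\delta^2)+O_{\mathbb P}(d^{-1/2})=o_{\mathbb P}(\delta)$. They are also independent of $\Xi P^\perp$. Given the $m_k$, the rows of $[g_1,\dots,g_K]$ are therefore distributed as i.i.d. $\mathcal N(0,I_K+\theta)$ vectors centered within each class. The law of large numbers gives (R3).

The singular values of a $d\times N$ standard Gaussian matrix lie within $\sqrt N+t$ of $\sqrt d$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001). Hence $\|F\|_{\rm op}\le C\delta$ w.h.p., which gives (R1).

Next, use $(I+F)^{-1}=I-F+F^2+O(\delta^3)$ and $F\chi_k=\delta g_k+\sum_l\theta_{kl}\chi_l$. The first-order term gives (R2). For $k\ne l$, the full expansion gives
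$$A_{kl}=-\theta_{kl}+\delta^2\langle g_k,g_l\rangle+o_{\mathbb P}(\delta^2)=-\theta_{kl}+o_{\mathbb P}(\delta^2).$$
This is (9), with
$$Z_{kl}=\sqrt{\frac d{1+2s}}\Big(\sqrt s\,(\mu_k^\top\zeta_l+\mu_l^\top\zeta_k)+\zeta_k^\top\zeta_l\Big).$$

The variables $\sqrt d\,\mu_k^\top\zeta_l$ are jointly Gaussian with covariance tending to the identity. Projecting the $\zeta_k$ off the span of the $\mu_k$ changes $\sqrt d\,\zeta_k^\top\zeta_l$ by $o_{\mathbb P}(1)$ and makes these products independent of those variables. By the multivariate central limit theorem, the products with $k<l$ tend to independent standard normals. The claim on the $Z_{kl}$ follows. ∎

### A.4 The cost of a collapsed neuron

Sections A.4 and A.5 are deterministic and concern a regular sequence. For $c\in\mathbb R^K$, let $g_c=\sum_kc_kg_k$ and
$$\psi_l(c,y)=B_l(y,y)+2(\delta/\omega)\langle g_c,y\rangle_l.$$
Since $g_c$ is centered, the second term is $O(\delta)\|y\|$ for bounded $c$.

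**Lemma A.4.**

*(a) For bounded $c$, we have $\min_{y\ge0}\psi_l(c,y)=-(b\|c\|_2^2+o(1))\delta^2$.*

*(b) If $y\ge0$, $V_l(y)=O(\omega^2\delta^2)$ and $\bar y_l=o(\omega\delta)$, then $\langle g_k,y\rangle_l=o(\omega\delta)$ for every $k$.*

*(c) We have $q_S=\sum_{k,l\in S}A_{kl}-\big(b|S|(K-|S|)+o(1)\big)\delta^2$.*

*(d) We have $\|\nu^k\|=O(\delta)$. For $l\ne k$, both $-\langle g_k,\nu^k\rangle_l$ and $\bar\nu^k_l$ are eventually at least a positive constant times $\omega\delta$.*

*Proof.* (a) By homogeneity, assume $\|c\|_2=1$. Write $y=\omega\delta u$. Since $\omega^2\bar u_l^2=\min_t\{t^2+(\bar u_l-\sqrt s\,t)^2\}$,
$$\frac{\psi_l(c,y)}{\delta^2}+V_l(g_c)=\min_t\Big\{t^2+\frac1n\sum_{i\in C_l}(u_i+g_{c,i}-\sqrt s\,t)^2\Big\}.$$
Minimizing over $u\ge0$ replaces each summand by $(g_{c,i}-\sqrt s\,t)_+^2$. By (R3), $V_l(g_c)\to1$.

If $s_*<\infty$, the minimizing $t$ stays bounded, and the minimum tends to $\min_t\{t^2+\mathbb E(Z-\sqrt{s_*}\,t)_+^2\}$. Write $a=t_{s_*}$. The stationarity condition gives $\sqrt{s_*}\,t=a$ and $t^2=a\,\mathbb E(Z-a)_+$. The limit is thus $\mathbb E[Z(Z-a)_+]=1-\Phi(a)=1-b$.

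If $s_*=\infty$, taking $\sqrt s\,t$ to be an arbitrarily large constant shows that the minimum tends to $0=1-b$.

(b) For any $L>0$,
$$|\langle g_k,y\rangle_l|\le L\bar y_l+\Big(\frac1n\sum_{i\in C_l}g_{k,i}^21_{|g_{k,i}|>L}\Big)^{1/2}\langle y,y\rangle_l^{1/2}.$$
Divide by $\omega\delta$, take the upper limit, and let $L\to\infty$, using (R3).

(c) For $y\ge0$ that vanishes on the classes in $S$, (R1) and (R2) give
$$B(\chi_S-y,\chi_S-y)=\sum_{k,l\in S}A_{kl}+\sum_{l\notin S}\psi_l\Big(\sum_{k\in S}e_k,\,y\Big)+o(\delta)\|y\|+O(\delta)\|y\|^2.$$
Comparison with $y=0$ shows that the minimizer has norm $O(\delta)$, with or without the error terms. On such vectors the errors are $o(\delta^2)$, and (a) applies.

(d) The proof of (c) gives $\|\nu^k\|=O(\delta)$, and shows that $\nu^k$ minimizes each $\psi_l(e_k,\cdot)$, $l\neq k$, up to $o(\delta^2)$. Hence $-\langle g_k,\nu^k\rangle_l\ge(b/2-o(1))\omega\delta$. By (b), no subsequence can have $\bar\nu^k_l=o(\omega\delta)$. ∎

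In particular, $q_k=1+o(\delta)$. Since $\|w^k\|_2^2=n\omega^2q_k$, this proves the last statement of Theorem 3.1. Also,

$$q_{\{k,l\}}-q_k-q_l=2A_{kl}+(2b+o(1))\delta^2.\tag{10}$$

### A.5 The dual certificate

**Proposition A.5.** *Fix $0<\epsilon<b$, and suppose that $A_{kl}\ge-(b-\epsilon)\delta^2$ for all $k\ne l$. Then the following hold eventually.*

*(a) Every collapsed feasible pair has cost at least $Q$.*

*(b) If also $\max_i\alpha_i\le2-\epsilon$, then every minimizer is orthogonally collapsed.*

*Proof.* For $l\ne k$, let $\eta_{kl}=\Delta(\nu^k,\chi_l)-A_{kl}=o(\delta)$. Define the linear functionals
$$\gamma_k(v)=\sum_{l\ne k}\eta_{kl}\frac{\langle\nu^k,v\rangle_l}{\bar\nu^k_l},$$
$$r_k(v)=B(z^k,v)+B_0(\nu^k,v)+\gamma_k(v)=B(\chi_k,v)-\Delta(\nu^k,v)+\gamma_k(v).$$
The first expression and (7) give $r_k(\chi_k)=q_k$. The second gives $r_k(\chi_l)=0$ for $l\ne k$. Lemma A.4(d) implies $\langle\nu^k,\nu^k\rangle_l^{1/2}=O(\bar\nu_l^k)$, so

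$$r_k(v)=B(\chi_k,v)+o(\delta)\|v\|=\bar v_k+O(\delta)\|v\|.\tag{11}$$

We claim that eventually

$$D(z):=B(z,z)-\sum_k\frac{r_k(\sigma(z))^2}{q_k}>0\tag{12}$$

unless $z$ is a non-negative multiple of some $z^k$, in which case $D(z)=0$. For (a), we claim this when $\sigma(z)$ is constant on each class. For (b), we claim it for all $z$.

The claim implies the proposition. Indeed, the constraint in (6), the Cauchy–Schwarz inequality and (12) give
$$Q=\sum_j\sum_k(a_j)_k\frac{r_k(\sigma(z_j))}{\sqrt{q_k}}\le\sum_j\|a_j\|_2\,B(z_j,z_j)^{1/2}.$$
This proves (a). In case (b), a minimizer attains equality. Each of its nonzero neurons then has $z_j$ proportional to some $z^k$, so the minimizer is orthogonally collapsed.

Suppose that the claim fails along a subsequence. Choose $z$ with $\|z\|=1$ and $D(z)\le0$ that is not a non-negative multiple of any $z^k$. Write $z=v-y$, where $v=\sigma(z)$. By (8), $\|v\|^2+\|y\|^2\le1$.

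**Step 1: $z$ is concentrated on one class.** Put
$$c_k=r_k(v)/q_k=O(1),\qquad u=v-\sum_kc_k\chi_k,\qquad R=\|u\|+\|y\|.$$
Then $r_k(u)=0$, so (11) gives $B(\chi_k,u)=o(\delta)\|u\|$. By (8),
$$B(z,z)\ge B(v,v)+B(y,y)-2\Delta(v,y).$$
Substituting $v=\sum_kc_k\chi_k+u$ and using (R1) and (R2), we obtain
$$D(z)\ge\sum_{k\ne l}c_kc_lA_{kl}+\sum_kc_k^2(A_{kk}-q_k)+\|u\|^2+\sum_l\psi_l(c,y)-o(\delta)R-O(\delta)R^2.$$
We have $|c_k-\bar v_k|\le\|u\|$, and $A_{kl}=o(\delta)$ for $k\neq l$. In the first sum, we may therefore replace $c_k$ by $\bar v_k\ge0$ with error $o(\delta)R$. The hypothesis and Lemma A.4(c) now give

$$\begin{aligned}D(z)\ge{}&\delta^2\Big(b(K-1)\|c\|_2^2-(b-\epsilon)\sum_{k\ne l}\bar v_k\bar v_l-o(1)\Big)\\&+\|u\|^2+\sum_l\psi_l(c,y)-o(\delta)R-O(\delta)R^2.\end{aligned}\tag{13}$$

Thus $0\ge(\frac12-o(1))R^2-O(\delta)R-O(\delta^2)$, and so $R=O(\delta)$. It follows that $\|c\|_2\to1$, and that $V_l(v)=V_l(u)$ and $V_l(y)$ are $O(\omega^2\delta^2)$.

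Pass to a subsequence on which $c$ converges and each $\bar v_l/(\omega\delta)$ converges in $[0,\infty]$. Let $S$ be the set of classes for which the latter limit is infinite. It contains the support of $\lim c$. Hence $S\ne\emptyset$, and the Cauchy–Schwarz inequality gives $\sum_{k\ne l}\bar v_k\bar v_l\le|S|-1+o(1)$.

For $l\in S$, (8) gives $\bar y_l=o(\omega\delta)$, so $\psi_l(c,y)\ge-o(\delta^2)$ by Lemma A.4(b). For $l\notin S$, Lemma A.4(a) gives $\psi_l(c,y)\ge-(b+o(1))\delta^2$. Dividing (13) by $\delta^2$ and taking limits, we get
$$0\ge b(K-1)-(b-\epsilon)(|S|-1)-b(K-|S|)=\epsilon(|S|-1).$$
So $|S|=1$, say $S=\{1\}$. Then $c_1\to1$, and we rescale $z$ so that $c_1=1$. The order estimates above are preserved, and $\bar v_l=O(\omega\delta)$ for $l\ne1$.

**Step 2: expansion around $z^1$.** Put
$$p=v-\chi_1,\qquad f=y-\nu^1,\qquad h=z-z^1=p-f,\qquad M=\|p\|^2+\|f\|^2.$$
Since $z\ne z^1$, we have $M>0$. From $r_1(p)=0$ we get $B(z^1,p)=-B_0(\nu^1,p)-\gamma_1(p)$. From (7) we get $B(z^1,f)=B(z^1,y)$. Hence, exactly,
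$$D(z)=B(h,h)-2B_0(\nu^1,p)-2\gamma_1(p)-2B(z^1,y)-\sum_{l\ne1}r_l(p)^2/q_l.$$
Outside $C_1$ we have $p=v$. So (R1) and (11) give $D(z)=\sum_lD_l+O(\delta)M$, where
$$D_1=B_1(h,h)-2B(z^1,y),$$
$$D_l=B_l(h,h)-2B_l(\nu^1,v)-\bar v_l^2-2\eta_{1l}\frac{\langle\nu^1,v\rangle_l}{\bar\nu^1_l}\qquad(l\ne1).$$
We will show that each $D_l$ is at least a positive constant times $B_l(p,p)+B_l(f,f)$. Summing then gives $D(z)>0$, a contradiction.

**Step 3: the classes $l\ne1$.** Let $\mathcal E_l=\omega^{-2}V_l(v)+B_l(f,f)$. The first three terms of $D_l$ sum to $\mathcal E_l-2B_l(v,y)$, which is at least $\mathcal E_l$ by (8). We next show that

$$\bar v_l^2=O\big(V_l(v)+V_l(f)\big).\tag{14}$$

Otherwise, along a subsequence, $\bar v_l>0$ and $V_l(v)+V_l(f)=o(\bar v_l^2)$. Then (8) gives $\bar y_l=o(\omega\delta)$, so $\langle g_1,y\rangle_l=o(\omega\delta)$ by Lemma A.4(b). Also $V_l(f)=o(\omega^2\delta^2)$ and $g_1$ is centered, so $\langle g_1,f\rangle_l=o(\omega\delta)$. Subtracting gives $\langle g_1,\nu^1\rangle_l=o(\omega\delta)$, contrary to Lemma A.4(d). This proves (14).

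By (14), $\langle v,v\rangle_l=O(\omega^2\mathcal E_l)$ and $B_l(p,p)+B_l(f,f)=O(\mathcal E_l)$. Since $v$ and $y$ have disjoint supports,
$$\langle\nu^1,v\rangle_l=-\langle f,v\rangle_l=O(\omega\mathcal E_l).$$
As $\eta_{1l}/\bar\nu_l^1=o(1/\omega)$, the last term of $D_l$ is $o(\mathcal E_l)$. Hence $D_l\ge(1-o(1))\mathcal E_l$, as required.

**Step 4: the class $1$.** In case (a), $v$ is a positive constant on $C_1$, so $y$ vanishes there. Then (7) gives $D_1\ge B_1(h,h)$.

In case (b), (7) gives
$$B(z^1,y)\le\frac1{n\omega^2}\sum_{i\in C_1}\alpha_iy_i\le(2-\epsilon)\,\omega^{-2}\bar y_1.$$
On $C_1$ we have $h=u-y$, so $\bar h_1\to0$. If $i\in C_1$ and $y_i>0$, then $h_i=-1-y_i$, and
$$(h_i-\bar h_1)^2=(1+\bar h_1+y_i)^2\ge4(1+\bar h_1)\,y_i.$$
Therefore $V_1(h)\ge(4-o(1))\bar y_1$, which gives $D_1\ge(\epsilon/2-o(1))B_1(h,h)$.

Finally, on $C_1$ the vectors $p=\max(h,-1)$ and $f=(-1-h)_+$ are obtained from $h$ by $1$-Lipschitz functions that vanish at zero. Their variances and second moments are thus at most those of $h$. Hence $B_1(p,p)+B_1(f,f)\le4B_1(h,h)$, which completes the proof. ∎

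### A.6 The largest multiplier

Fix a class $k$. For $J\subset C_k$, let $w_J$ solve (4) with the constraints of the samples in $J$ removed. It is independent of $(\xi_i)_{i\in J}$. By the optimality conditions, $w_J=X\alpha^J$, where $\alpha^J$ vanishes on $J$. For $j\notin C_k$, we have $\alpha_j^J\le0$ and $\alpha_j^J\,x_j^\top w_J=0$.

For $i\in C_k$, define the leave-one-out residual $L_i=1-x_i^\top w_{\{i\}}$, and let $w'=w_\emptyset-w_{\{i\}}$. Then
$$\|w'\|_2^2=\sum_j\big(\alpha_j^\emptyset-\alpha_j^{\{i\}}\big)x_j^\top w'\le\alpha_iL_i,$$
since the terms with $j\in C_k\setminus\{i\}$ vanish and those with $j\notin C_k$ are non-positive. We also have $\alpha_i=e_i^\top G^{-1}X^\top w'$ and $L_i=x_i^\top w'$. These give $\alpha_i^2\le(G^{-1})_{ii}\|w'\|_2^2$ and $L_i^2\le G_{ii}\|w'\|_2^2$. Consequently,

$$(L_i)_+/G_{ii}\le(\alpha_i)_+\le(G^{-1})_{ii}\,(L_i)_+.\tag{15}$$

**Lemma A.6.** *If $\kappa_*<1$, there is $\epsilon>0$ such that $\max_i\alpha_i\le2-\epsilon$ w.h.p. If $\kappa_*>1$, then w.h.p. $\alpha_i>2(G^{-1})_{ii}$ for some $i$.*

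*Proof.* Fix $J_0\subset C_k$ of size $\lceil n/\log n\rceil$, and let $J$ range over $J_0$ and the singletons. The estimates below hold w.h.p., uniformly in $J$.

The mean of the remaining samples of class $k$ is
$$\bar x_J=\sqrt{s/n}\,\mu_k+\zeta_J/\sqrt{n-|J|},\qquad\zeta_J\sim\mathcal N(0,I_d/d).$$
A union bound gives $\|\zeta_J\|_2=1+o(1)$ and $\mu_k^\top\zeta_J=o(1)$. So $\|\bar x_J\|_2^{-2}=(1+o(1))n\omega^2$. We also have $\bar x_J^\top w_J=1$ and $\|w_J\|_2^2\le n\omega^2q_k$, where $q_k\to1$. Thus
$$\Big\|w_J-\frac{\bar x_J}{\|\bar x_J\|_2^2}\Big\|_2^2=\|w_J\|_2^2-\|\bar x_J\|_2^{-2}=o(n\omega^2).$$
It follows that $\|w_J\|_2^2=(1+o(1))n\omega^2$ and $\sqrt{s/n}\,\mu_k^\top w_J=s\omega^2+o(1)$. Since $1-s\omega^2=\omega^2$,
$$L_i=\omega^2-\xi_i^\top w_{\{i\}}+o(1).$$

By independence and a union bound, $\max_i(-\xi_i^\top w_{\{i\}})\le(1+o(1))\,\omega\delta\sqrt{2\log n}$.

For the reverse bound, condition on $w_{J_0}$. The variables $-\xi_i^\top w_{J_0}$, $i\in J_0$, are then i.i.d. Gaussian, and their maximum is $(1+o(1))\,\omega\delta\sqrt{2\log n}$. For $i\in J_0$, the vector $w_{J_0}$ is the least-norm point of a convex set containing $w_{\{i\}}$. Hence

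$$\|w_{\{i\}}-w_{J_0}\|_2^2\le\|w_{\{i\}}\|_2^2-\|w_{J_0}\|_2^2,\tag{16}$$

and the right side is $o(n\omega^2)$. The difference $w_{\{i\}}-w_{J_0}$ is independent of $\xi_i$. A further union bound shows that its inner product with $\xi_i$ is $o(\omega\delta\sqrt{\log n})$, uniformly in $i\in J_0$.

Since $\omega\delta\sqrt{2\log n}=(2-\omega^2)\sqrt\kappa$, we conclude that
$$\max_{i\in C_k}L_i=2+(2-\omega^2)\big((1+o(1))\sqrt\kappa-1\big)+o(1).$$
By (R1), $(G^{-1})_{ii}=(1+O(\delta))(1-s\omega^2/n)=1+o(1)$, uniformly in $i$. The upper bound in (15) now proves the first assertion.

If $\kappa_*>1$, then $s=O(n\log n/d)=o(n)$. So $G_{ii}\le(\sqrt{s/n}+\|\Xi\|_{\rm op})^2=1+o(1)$, and the lower bound in (15) proves the second assertion. ∎

### A.7 Completing the proof

It suffices to prove each limit along some subsequence of any given subsequence. By Lemma A.3, we may therefore assume that the data are almost surely regular. We apply Proposition A.5 along the indices at which its hypotheses hold. Almost surely, its conclusions fail at only finitely many of these indices, so the probability of such a failure tends to zero.

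For a small real $\epsilon$, let $\mathcal A_\epsilon$ be the event that $A_{kl}\ge-(b-\epsilon)\delta^2$ for all $k\ne l$. By (9),
$$\mathbb P(\mathcal A_\epsilon)\to\prod_{k<l}\Phi\big((b-\epsilon-\beta_{kl})\tau_*\big).$$

Suppose that $\kappa_*<1$, and let $\epsilon>0$ be small. Up to events of vanishing probability, the following hold.

- On $\mathcal A_\epsilon$, every minimizer is orthogonally collapsed, by Lemma A.6 and Proposition A.5(b).
- Outside $\mathcal A_{-\epsilon}$, no minimizer is orthogonally collapsed, by (10) and Lemmas A.2(a) and A.1.

Letting $\epsilon\to0$ proves Theorem 4.1 and Theorem 3.1(i).

Now suppose that $\kappa_*>1$ and that the $\mu_k$ are orthogonal. Eventually $2n\log n>d$, so $\tau\ge n/\sqrt d\to\infty$ and $\mathcal A_{1/4}$ holds w.h.p. By Proposition A.5(a), every collapsed feasible pair then costs at least $Q$. By Lemmas A.6 and A.2(b), some feasible pair costs less. This proves Theorem 3.1(ii). The form (5) was established in Lemma A.1. ∎

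## B Proof of Corollary 3.2

By passing to subsequences, assume that $n/d$ converges. If the limit is zero, then $s\to0$, $b=1/2$, $\tau\sim n/\sqrt d$ and $\kappa\sim2n\log n/d$. In case (i) we have $\log n\le\log d$, and in case (ii) we have $\log n\sim\log d$. Both statements then follow from Theorem 3.1.

It remains to treat a limit in $(0,1/K)$, where $s$ is bounded. All estimates below hold w.h.p.

The eigenvalues of $G$ lie in some fixed interval $[1/C,C]$. The upper bound follows from the singular value estimate in Section A.3. For the lower bound, apply that estimate after projecting the columns of $X$ off the span of the $\mu_k$.

Use the notation of Section A.6, now with $|J_0|=\lceil\sqrt n\rceil$. Since $\|X^\top w_J\|_2^2\ge n-|J|$ and $\|w_J\|_2^2\le\chi_k^\top G^{-1}\chi_k$, we have $\|w_J\|_2^2\asymp n$. Given $w_{J_0}$, the residuals $1-x_i^\top w_{J_0}$, $i\in J_0$, are i.i.d. Gaussian, with bounded mean and variance of order one. They are therefore all $O(\sqrt{\log n})$, and the largest is at least $c\sqrt{\log n}$ for some $c>0$.

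Resetting the entries of $X^\top w_{J_0}$ on $J_0$ to one gives pre-activations that are feasible for (4). Since $\alpha^{J_0}$ vanishes on $J_0$, the change in squared norm has no linear term. Hence
$$\|w_\emptyset\|_2^2-\|w_{J_0}\|_2^2\le C\sum_{i\in J_0}(1-x_i^\top w_{J_0})^2=O(\sqrt n\log n).$$
By (16), $\|w_{\{i\}}-w_{J_0}\|_2^2$ obeys the same bound for $i\in J_0$. Independence and a union bound then give $x_i^\top(w_{\{i\}}-w_{J_0})=o(1)$, uniformly in $i\in J_0$.

Thus $\max_iL_i\to\infty$. By (15), $\max_i\alpha_i\to\infty$, while $(G^{-1})_{ii}\le C$ for every $i$. Lemmas A.2(b) and A.1 show that no minimizer is orthogonally collapsed. ∎
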